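\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Q}{\mathcal Q}
\newcommand{\K}{\mathcal K}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ep}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\normtwo}[1]{\lVert #1\rVert_2}
\newcommand{\normq}[1]{\lVert #1\rVert_{q(G)}}
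\newcommand{\dist}{\operatorname{dist}_2}
\newcommand{\proj}{\operatorname{proj}_{\K}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}

\title[Optimal leading constants for honest confidence balls]
{Optimal Leading Constants for Honest Confidence Balls under Rough Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In binary regression on $[0,1]^d$ with a design density known only to satisfy
$c\leq g\leq C$, we ask how closely the radius of an honest $L^2(dx)$ ball can
follow the distance from an $s$-smooth regression function to the $2s$-smooth
class. For every $\kappa>1$ we find the smallest order of $r_n$ such that the
radius can be bounded by $\kappa$ times this distance plus $r_n$. When
$s\geq d/4$, it is the testing rate $n^{-2s/(4s+d)}$. When $s<d/4$, the testing
rate is attainable if and only if $\kappa\geq C/c$, and below this value the
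exponent jumps infinitely often: $r_n\asymp n^{-ks/(4s+(k-1)d)}$ for
$\kappa_k\leq\kappa<\kappa_{k-1}$. The thresholds
$C/c=\kappa_2>\kappa_3>\cdots\downarrow1$ solve a polynomial extremal problem
on $[c,C]$. In particular, the factor lost in the coercivity argument of Aronow
and Lopatto \cite{AL} cannot be reduced without losing a power of $n$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and overview}

Consider independent observations from the model
\begin{equation}\label{eq:model}
 X\sim g,\qquad Y\mid X\sim\operatorname{Bernoulli}(f(X)),
 \qquad X\in\X=[0,1]^d,
\end{equation}
and suppose that we want a confidence ball for $f$ in $L^2(dx)$ that is valid
for all $s$-smooth $f$. Its radius cannot be of smaller order than the testing
rate $n^{-2s/(4s+d)}$. Aronow and Lopatto \cite{AL} proved that this radius is
achieved whenever $f$ happens to be $2s$-smooth, even if all that is known about
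the design is $c\leq g\leq C$. By this criterion a rough design is as good as a
uniform one.

A regression function may be close to the smoother class without belonging to
it. Write $\Delta(f)$ for its distance to that class. This is the quantity that
defines the separated parameter spaces in \cite{BullNickl,MS,AL}. One would like
the radius $\widehat R_n$ to satisfy an oracle inequality
\begin{equation}\label{eq:oracle}
 \widehat R_n\leq\kappa\,\Delta(f)+r_n,
\end{equation}
with a leading constant $\kappa$ near one and a small remainder $r_n$. Which
pairs $(\kappa,r_n)$ are compatible with honesty? We answer this question and
find that here a rough design is much worse than a uniform one.

\subsection{The condition-number obstacle and our contribution}

Let $P_J$ be the projection onto a wavelet space $V_J$, and let $M_g$ be
multiplication by $g$. The argument of \cite{AL} rests on the operator
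$G=P_JM_gP_J$, whose spectrum on $V_J$ lies in $[c,C]$. For a residual
$e\in V_J$, a second-order statistic estimates $\normtwo{Ge}^2$, and
\[
 c\normtwo e\leq\normtwo{Ge}\leq C\normtwo e .
\]
The error $\normtwo e$ is therefore determined only up to the factor $C/c$. This
has no effect on rates of convergence, and one might expect a more careful
construction to remove it.

We show that it can be removed when $s>d/4$, but not when $s<d/4$. In the latter
case $C/c$ is exactly the best leading constant available at the testing rate.
Each smaller constant forces a polynomially larger remainder, and we determine
that remainder, up to a constant factor, for every $\kappa>1$. Its exponent is a
step function of $\kappa$ with infinitely many jumps. All the jumps disappear if
the design densities are required to share a modulus of continuity, however
weak.

\subsection{The key idea: a center of half the degree}

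Statistics of order $k$ give unbiased estimates of $\ip{e}{q(G)e}$ for
polynomials $q$ in the span of $x^2,\ldots,x^k$. The flatter $q$ is on $[c,C]$,
the better this form approximates $\normtwo e^2$. When $s<d/4$, the dimension of
$V_J$ exceeds $n$, and each additional degree multiplies the variance by a power
of $n$.

The center needs equal care, since any factor lost in fitting it would enter
$\kappa$. The obvious choice minimizes $\ip e{q(G)e}$. However, the gradient of
this form is a high-dimensional vector, and its estimate is too noisy at the
accuracy we need. We prove that the flattest $q$ of degree $k$, normalized to
have maximum one, satisfies
\begin{equation}\label{eq:key}
 q\leq2b-b^2\quad\text{on }[c,C]
\end{equation}
for a polynomial $b$ with $b(0)=0$ and degree only $\lfloor k/2\rfloor$. This
inequality implies that a center fitted with the weight $b(G)$ loses nothing in
the leading constant. Halving the degree is also exactly what is needed to fit a
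$2s$-smooth center as accurately as the radius is estimated.

\subsection{Related literature}

The testing barrier for $L^2$ confidence sets goes back to Li \cite{Li}. Radii
based on estimating the loss of a center, and their adaptation properties, are
studied by Baraud \cite{Baraud}, Robins and van der Vaart \cite{RvdV}, and Bull
and Nickl \cite{BullNickl}. Belitser and Nurushev \cite{BN} give oracle bounds
for such radii. In these works the projected loss has an unbiased estimator. For
an unknown design and unweighted loss, Mukherjee and Sen \cite{MS} assume that
$g$ is smooth, and Aronow and Lopatto \cite{AL} remove that assumption. We take
from \cite{AL} the model, the operator $G$, and the cross-product statistic,
which is the case $k=2$ of ours. Neither paper considers the leading constant in
\eqref{eq:oracle}.

Products of independent empirical Gram operators occur in the higher-order
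influence functions of Robins, Li, Tchetgen, and van der Vaart \cite{HOIF}. The
work closest in method is that of Kong and Valiant \cite{KV}. They estimate the
explained variance in a linear model with unknown covariance by combining
unbiased estimates of the forms $\beta^\top\Sigma^j\beta$, $j\geq2$. Their sample
size is a power of the dimension that depends on the desired accuracy. Our radius
uses the same device. The duality between polynomial approximation and moment
matching is due to Lepski, Nemirovski, and Spokoiny \cite{LNS}; see also
\cite{CaiLow,WuYang}. Priors that share a design marginal and match
density-weighted moments of $f$ appear in the lower bound for variance estimation
in \cite{ALvar}.

Corollary~\ref{cor:center} below concerns tolerant testing, which is studied for
other models in \cite{CJKL,KMWB}. The amplification of misspecification by
density ratios in point estimation is examined in \cite{ACK}. To our knowledge,
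the exact thresholds for \eqref{eq:oracle}, the matching rates at and between
them, and the use of \eqref{eq:key} are new.

\subsection{Model, function spaces, and main result}

We observe $n$ independent pairs from \eqref{eq:model}. Let $\G(c,C)$ be the set
of probability densities on $\X$ with $c\leq g\leq C$. We use the
boundary-corrected wavelet basis of \cite{AL}, with regularity exceeding $S$ and
coarsest level $J_0$. The space $V_J$ has dimension $D_J=2^{Jd}$. Put
\[
 \norm h_{\mathbb B^t_{2,\infty}}
 =2^{J_0t}\normtwo{P_{J_0}h}+\sup_{j\geq J_0}2^{jt}\normtwo{(P_{j+1}-P_j)h},
\]
and let $\F_t(M)$ consist of the functions $0\leq f\leq1$ for which this norm is
at most $M$. For a fixed $s$ with $0<2s<S$, set
\[
 \Delta(f)=\dist(f,\F_{2s}(M))=\inf_{h\in\F_{2s}(M)}\normtwo{f-h},
 \qquad
 \Theta=\F_s(M)\times\G(c,C).
\]
The parameters $s,M,c,C$ are known. A sequence of balls with centers
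$\widehat f_n$ and radii $\widehat R_n$ is \emph{honest} if
\[
 \liminf_{n\to\infty}\inf_{(f,g)\in\Theta}
 \Pp_{f,g}\{\normtwo{f-\widehat f_n}\leq\widehat R_n\}\geq1-\alpha .
\]
It \emph{attains} $(\kappa,r_n)$ if
\[
 \limsup_{n\to\infty}\sup_{(f,g)\in\Theta}
 \Pp_{f,g}\{\widehat R_n>\kappa\Delta(f)+r_n\}\leq\alpha' .
\]

For $k\geq2$, let $\Q_k=\operatorname{span}\{x^2,\ldots,x^k\}$ and define
\begin{equation}\label{eq:thresholds}
 \kappa_k^2=\inf_{\substack{q\in\Q_k\\ q>0\text{ on }[c,C]}}
 \frac{\max_{[c,C]}q}{\min_{[c,C]}q},
 \qquad
 \rho_{n,k}=n^{-ks/(4s+(k-1)d)} .
\end{equation}
Set $\kappa_1=\infty$. The thresholds depend only on $C/c$. By
Lemma~\ref{lem:poly}, they decrease strictly to one, and
\begin{equation}\label{eq:first}
 \kappa_2=\frac Cc,
 \qquad
 \kappa_3^2=\frac{4(C^2+Cc+c^2)^3}{27\,C^2c^2(C+c)^2}.
\end{equation}
The testing rate is $\rho_{n,2}$. For $s<d/4$, the rates $\rho_{n,k}$ increase
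with $k$ toward $n^{-s/d}$.

\begin{theorem}\label{thm:main}
Let $0<2s<S$, $M>0$, and $0<c<1<C<\infty$, and let $\alpha,\alpha'>0$ satisfy
$2\alpha+\alpha'<1$. There is a single honest sequence of balls $C_n$ for which
the following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that $s<d/4$, $k\geq2$, and $\kappa_k\leq\kappa<\kappa_{k-1}$.
There are constants $0<\eta<K<\infty$ such that $C_n$ attains
$(\kappa,K\rho_{n,k})$, while no honest sequence attains
$(\kappa,\eta\rho_{n,k})$.

\item Suppose that $s\leq d/4$. Then $C_n$ attains $(1,K(\log n/n)^{s/d})$ for
some $K$, while no honest sequence attains $(1,n^{-a})$ with $a>s/d$.

\item Suppose that $s>d/4$ and $\kappa\geq1$, or that $s=d/4$ and $\kappa>1$.
Then $C_n$ attains $(\kappa,K\rho_{n,2})$ for some $K$, while no honest sequence
attains $(\kappa,r_n)$ with $r_n=o(\rho_{n,2})$.
\end{enumerate}
\end{theorem}

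For example, take $s=1$, $d=8$, and $C/c=4$. The optimal remainder is $n^{-1/6}$
for $\kappa\geq4$ and $n^{-3/20}$ for $1.852\ldots\leq\kappa<4$. It is $n^{-1/7}$
on the next interval, and the exponent tends to $1/8$ as $\kappa\downarrow1$.

\begin{remark}
The theorem gives the exact order of the remainder for every $\kappa>1$,
including the thresholds. At $\kappa=1$ with $s\leq d/4$ it gives only the
exponent. The lower bound in (iii) is the known testing barrier.
\end{remark}

Fix a constant function $f_0\equiv p_0\in(0,1/2)$ with
$\norm{f_0}_{\mathbb B^{2s}_{2,\infty}}\leq M/2$. We prove the lower bound in (i)
with $\Delta(f)$ replaced by the larger quantity $\normtwo{f-f_0}$. Part (i)
therefore holds for the distance to any subset of $\F_{2s}(M)$ containing $f_0$,
such as a parametric family. The same thresholds govern the assessment of a given
predictor.

\begin{corollary}\label{cor:center}
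Let $s<d/4$, $k\geq2$, and $0<\zeta<1$. There is a constant $K$ such that, for
every measurable $h:\X\to[0,1]$, some statistic $\widehat R_n(h)$ satisfies
\[
 \inf_{(f,g)\in\Theta}\Pp_{f,g}\bigl\{\normtwo{f-h}\leq\widehat R_n(h)
 \leq\kappa_k\normtwo{f-h}+K\rho_{n,k}\bigr\}\geq1-\zeta .
\]
If $\kappa_k<\kappa<\kappa_{k-1}$, consider testing $\normtwo{f-f_0}\leq\delta_n$
against $\normtwo{f-f_0}\geq\kappa\delta_n$ within $\Theta$. The minimax sum of
error probabilities tends to zero if $\delta_n/\rho_{n,k}\to\infty$, and to one
if $\delta_n/\rho_{n,k}\to0$.
\end{corollary}

\subsection{Proof ideas and organization}

Half of the sample is used to fit the center by a projected iteration with weight
$b(G)$. The other half estimates the form $\ip e{q(G)e}$ at the resulting
residual. For the lower bound, we divide $\X$ into many more than $n$ cubes and
let both $f$ and $g$ vary from cube to cube. Two priors place the large values of
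$|f-f_0|$ at alternate extremal points of the flattest polynomial of degree
$k-1$. Their values of $\normtwo{f-f_0}$ differ by a factor close to
$\kappa_{k-1}$, but only cubes with at least $k$ observations carry information
about which prior was used.

Section~\ref{sec:construction} states a polynomial lemma and a moment bound, and
builds the confidence balls from them. These two results are proved in
Sections~\ref{sec:poly} and~\ref{sec:moments}. Section~\ref{sec:lower} proves the
lower bounds and treats equicontinuous designs. The wavelet facts we need are
listed in Appendix~\ref{app}.

\subsection{Conventions}

Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on
$s,d,M,c,C$, the basis, the error levels, and any fixed $k$ or $\kappa$ under
discussion. They do not depend on $n$, on resolution levels, or on
$(f,g)\in\Theta$. Procedures may be randomized. When $n$ is too small for a
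construction to be defined, we report the ball with center zero and radius one,
which always covers $f$.

\section{Construction and proof of the main theorem}\label{sec:construction}

\subsection{Extremal polynomials: statements}

Call a pair of polynomials $(q,b)$ \emph{$\kappa$-admissible} if $x^2$ divides
$q$, $x$ divides $b$, and
\begin{equation}\label{eq:admissible}
 \kappa^{-2}\leq q\leq2b-b^2\quad\text{on }[c,C].
\end{equation}
Since $2b-b^2=1-(1-b)^2$, such a pair satisfies
\begin{equation}\label{eq:xi}
 q\leq1,\qquad |1-b|\leq\xi:=(1-\kappa^{-2})^{1/2}<1\quad\text{on }[c,C].
\end{equation}

\begin{lemma}\label{lem:poly}
Let $k\geq2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $1<\kappa_k<\kappa_{k-1}$, the formulas \eqref{eq:first} hold, and
$\log(\kappa_k-1)=-k\tau+O(\log k)$, where $\tau>0$ is defined by
$\cosh\tau=(C+c)/(C-c)$.
\item There is a $\kappa_k$-admissible pair with $\deg q=k$ and
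$\deg b=\lfloor k/2\rfloor$.
\item There is a finitely supported signed measure $\omega$ on $[c,C]$ such that
$|\omega|$ is a probability measure, $\int q\,d\omega=0$ for all $q\in\Q_k$, and
$\omega^+([c,C])=\kappa_k^2\,\omega^-([c,C])$.
\end{enumerate}
\end{lemma}

\subsection{Higher-order residual bounds: statements}

Fix a level $J$. Let $\Phi_x=K_J(x,\cdot)\in V_J$, where $K_J$ is the kernel of
$P_J$, so that $\ip v{\Phi_x}=v(x)$ for $v\in V_J$. The operator $Gv=P_J(gv)$ on
$V_J$ is self-adjoint. Its spectrum lies in $[c,C]$ because
$\ip{Gv}v=\int gv^2$. Let $f_J=G^{-1}P_J(gf)$, which is the $L^2(g)$ projection
of $f$ onto $V_J$. Comparing it with $P_Jf$ and using \eqref{eq:tail} gives
\begin{equation}\label{eq:bias}
 \normtwo{f-f_J}\leq(C/c)^{1/2}\normtwo{f-P_Jf}\lesssim2^{-Js}.
\end{equation}

Write a polynomial of degree $m$ as $p(x)=\sum_{j=0}^mp_j(1-x/C)^j$, and let
$\ell\geq\max\{m,1\}$ be an integer. Take disjoint blocks of observations $A,B$
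of size $\ell$, and further blocks $I_1,\ldots,I_m$ of sizes
$\ell_i=\lceil\ell/\min\{i^2,m\}\rceil$. Together they contain at most $6\ell$
observations. For $a,v\in V_J$, define
\[
 S_A(a)=\frac1\ell\sum_{r\in A}\{Y_r-a(X_r)\}\Phi_{X_r},
 \qquad
 \widehat H_iv=v-\frac1{C\ell_i}\sum_{r\in I_i}v(X_r)\Phi_{X_r},
\]
and define $S_B(a)$ in the same way. Our two statistics are
\[
 U_{p,\ell}(a)=\sum_{j=0}^mp_j\widehat H_1\cdots\widehat H_jS_B(a),
 \qquad
 T_{p,\ell}(a)=\ip{S_A(a)}{U_{p,\ell}(a)} .
\]
With $A_\psi$ as in Appendix~\ref{app}, put
\begin{equation}\label{eq:Gamma}
 w=1-\frac cC,\qquad
 \bar w=\Bigl(w^2+\frac{A_\psi mD_J}{\ell}\Bigr)^{1/2},\qquad
 \Gamma(p,\ell)=\sum_{j=0}^m|p_j|(j+1)^{d+2}\bar w^{\,j}.
\end{equation}

\begin{lemma}\label{lem:moments}
Let $J_0\leq L\leq J$, let $a\in V_J$ be deterministic with
$\norm a_\infty\leq A_\psi$, and set $\mu=G(f_J-a)$. Then
\begin{align}
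 \Ep\normtwo{P_L\{U_{p,\ell}(a)-p(G)\mu\}}^2
 &\lesssim\Gamma(p,\ell)^2\,\frac{D_L}{\ell},\label{eq:linear}\\
 \Ep\{T_{p,\ell}(a)-\ip\mu{p(G)\mu}\}^2
 &\lesssim\Gamma(p,\ell)^2
 \Bigl(\frac{\normtwo\mu^2}{\ell}+\frac{D_J}{\ell^2}\Bigr).\label{eq:quadratic}
\end{align}
The implicit constants depend only on $c,C,d$, and $A_\psi$.
\end{lemma}

\subsection{The center}

Fix a $\kappa$-admissible pair $(q,b)$ and a level $J\geq2J_0$. For $v\in V_J$,
write $\normq v^2=\ip v{q(G)v}$. By the spectral theorem,
\begin{equation}\label{eq:norms}
 \normq v\leq\normtwo v\leq\kappa\normq v .
\end{equation}
Let $L=\lceil J/2\rceil$ and $\K=\{u\in V_L:\norm u_\infty\leq A_\psi\}$. This
set is compact and convex, and it contains $P_Lh$ for every $h\in\F_{2s}(M)$. Let
$\proj$ be the metric projection onto $\K$ in $L^2(dx)$.

\begin{lemma}\label{lem:center}
The map $\Psi(u)=\proj\{u+P_Lb(G)(f_J-u)\}$ is a contraction of $\K$ with
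constant $\xi$. Its fixed point $u_*$ satisfies
\[
 \normq{f_J-u_*}\leq\dist(f_J,\K)\leq\Delta(f)+O(2^{-Js}).
\]
\end{lemma}

\begin{proof}
The metric projection is nonexpansive, so \eqref{eq:xi} gives
\[
 \normtwo{\Psi(u)-\Psi(u')}
 \leq\normtwo{P_L\{\Id-b(G)\}(u-u')}\leq\xi\normtwo{u-u'}.
\]
Let $e=f_J-u_*$, and let $v=f_J-u$ for an arbitrary $u\in\K$. The variational
characterization of $\proj$ gives $\ip{b(G)e}{u-u_*}\leq0$, that is,
$\ip{b(G)e}e\leq\ip{b(G)e}v$. By \eqref{eq:admissible},
\[
 \normq e^2
 \leq2\ip{b(G)e}e-\normtwo{b(G)e}^2
 \leq2\ip{b(G)e}v-\normtwo{b(G)e}^2
 \leq\normtwo v^2 .
\]
This is the first inequality. For the second, take $u=P_Lh$ with
$h\in\F_{2s}(M)$, and use \eqref{eq:bias} together with
$\normtwo{h-P_Lh}\lesssim2^{-2Ls}\leq2^{-Js}$.
\end{proof}

We approximate $u_*$ by iterating an empirical version of $\Psi$, giving the
later steps more data. Let $t_*$ be the least positive integer with
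$\xi^{t_*}\leq n^{-1/2}$, and let $n_t=\lfloor n/(20t^2)\rfloor$. Starting from
$u_{t_*}=0$, define
\begin{equation}\label{eq:iteration}
 u_{t-1}=\proj\{u_t+P_LU_{b/x,\,n_t}(u_t)\},\quad t=t_*,\ldots,1,
 \qquad \widehat f_n=u_0,
\end{equation}
with fresh observations at every step. This uses at most $6\sum_tn_t\leq n/2$
observations. In our applications $t_*$ and $\deg b$ are $O(\log n)$, so for
large $n$ every step is defined and $n_t\asymp n/t^2$.

Given $u_t$, apply \eqref{eq:linear} with $a=u_t$ and $p=b/x$, for which
$p(G)\mu=b(G)(f_J-u_t)$. Since $D_L\asymp D_J^{1/2}$, we obtain
\[
 \Ep\normtwo{u_{t-1}-\Psi(u_t)}
 \lesssim t\,\Gamma(b/x,n_t)\,(D_J/n^2)^{1/4}.
\]
The contraction property then yields
\begin{equation}\label{eq:center-error}
 \Ep\normtwo{\widehat f_n-u_*}
 \lesssim n^{-1/2}+\Bigl(\frac{D_J}{n^2}\Bigr)^{1/4}
 \sum_{t=1}^{t_*}\xi^{t-1}t\,\Gamma(b/x,n_t).
\end{equation}

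\subsection{A confidence ball for one polynomial degree}

For finite $k\geq2$, let $r_{n,k}=\max\{\rho_{n,2},\rho_{n,k}\}$. Let also
$r_{n,\infty}=\max\{\rho_{n,2},(\log n/n)^{s/d}\}$ and $\kappa_\infty=1$.

\begin{proposition}\label{prop:ball}
For each $k\in\{2,3,\ldots\}\cup\{\infty\}$ and $0<\zeta<1$, there are balls such
that, for all $n$ and all $(f,g)\in\Theta$,
\[
 \Pp_{f,g}\{\normtwo{f-\widehat f_n}>\widehat R_n\}\leq\zeta,
 \qquad
 \Ep_{f,g}\{\widehat R_n-\kappa_k\Delta(f)\}_+\lesssim r_{n,k}.
\]
\end{proposition}

\begin{proof}
We may assume that $n$ is large. Write $r=r_{n,k}$ and
$\ell=\lfloor n/12\rfloor$, and note that $n^{-1/2}\leq r\leq1$. We first choose
a $\kappa$-admissible pair with $\kappa_k\leq\kappa\leq\kappa_k+1/n$, a level
$J$, and a number $\Lambda\geq1$ such that
\begin{gather}
 2^{-Js}\lesssim r,\qquad
 \Lambda D_J/n^2\lesssim r^4,\qquad
 \Lambda/n\lesssim r^2,\label{eq:balance}\\
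 \Gamma(q/x^2,\ell)\lesssim\Lambda^{1/2},\qquad
 \sum_{t=1}^{t_*}\xi^{t-1}t\,\Gamma(b/x,n_t)\lesssim\Lambda^{1/4}.
 \label{eq:Gamma-bounds}
\end{gather}

For finite $k$, take $\kappa=\kappa_k$ and the pair from
Lemma~\ref{lem:poly}(ii). Let $J$ be the largest integer with $2^{-Js}\geq r$,
and let $\Lambda=(1+D_J/n)^{k-2}$. Because $D_J\leq r^{-d/s}$, the definition of
$\rho_{n,j}$ gives $D_J^{j-1}/n^j\leq r^4$ for $j=2$ and $j=k$. This proves the
second bound in \eqref{eq:balance}. The third follows from the second if $D_J>n$,
and from $\Lambda\lesssim1$ otherwise. For a fixed polynomial $p$, we have
$\Gamma(p,\ell')\lesssim(1+D_J/\ell')^{(\deg p)/2}$ for all block sizes $\ell'$.
Now $q/x^2$ has degree $k-2$, whereas $b/x$ has degree at most $(k-2)/2$. Hence
$\Gamma(q/x^2,\ell)\lesssim\Lambda^{1/2}$ and
$\Gamma(b/x,n_t)\lesssim t^k\Lambda^{1/4}$. As $\xi<1$ is fixed,
\eqref{eq:Gamma-bounds} follows.

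For $k=\infty$, let $m\asymp\log n$ be the least positive integer with
$(m+1)w^m\leq1/n$. Writing $y=1-x/C$, take
\[
 b=\frac xC\sum_{j<m}y^j=1-y^m,\qquad
 q=\frac{x^2}{C^2}\sum_{j<m}(j+1)y^j=1-y^m\{1+m(1-y)\}.
\]
On $[c,C]$ we have $0\leq y\leq w$, so $(1-b)^2\leq1-q\leq1/n$. The pair is thus
$\kappa$-admissible with $\kappa^{-2}=1-1/n$, and $t_*=1$. Let $J$ be the largest
integer with $2^{-Js}\geq\rho_{n,2}$ and $A_\psi mD_J/n_1\leq(1-w^2)/2$. Then
$\bar w^2\leq(1+w^2)/2<1$ in both uses of \eqref{eq:Gamma}, so both values of
$\Gamma$ are bounded. Therefore \eqref{eq:balance} and \eqref{eq:Gamma-bounds}
hold with $\Lambda=1$.

In either case, define $\widehat f_n$ by \eqref{eq:iteration}. By
\eqref{eq:center-error}, \eqref{eq:balance}, and \eqref{eq:Gamma-bounds},
\begin{equation}\label{eq:center-final}
 \Ep\normtwo{\widehat f_n-u_*}\lesssim r .
\end{equation}
Compute $T(a)=T_{q/x^2,\,\ell}(a)$ from the unused observations. For fixed
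$a\in V_J$ with $\norm a_\infty\leq A_\psi$, its target in \eqref{eq:quadratic}
is $\theta=\normq{f_J-a}^2$, and $\normtwo\mu^2\leq C^2\kappa^2\theta$. Thus
$\Ep\{T(a)-\theta\}^2\lesssim r^2\theta+r^4$. If $\theta\geq r^2$, use
$|T_+^{1/2}-\theta^{1/2}|\leq|T-\theta|/\theta^{1/2}$. Otherwise, use
$|T_+^{1/2}-\theta^{1/2}|\leq|T-\theta|^{1/2}$. Both cases give
\begin{equation}\label{eq:root}
 \Ep\bigl|T(a)_+^{1/2}-\normq{f_J-a}\bigr|\lesssim r .
\end{equation}
By independence, this also holds for $a=\widehat f_n$.

From \eqref{eq:bias} and \eqref{eq:norms}, we have
$\normtwo{f-\widehat f_n}\leq\kappa\normq{f_J-\widehat f_n}+O(r)$. By
\eqref{eq:root}, there is therefore a constant $A_1$ with
\[
 \Ep\bigl\{\normtwo{f-\widehat f_n}-\kappa T(\widehat f_n)_+^{1/2}\bigr\}_+
 \leq A_1r .
\]
Set $\widehat R_n=\kappa T(\widehat f_n)_+^{1/2}+A_1r/\zeta$. Coverage follows
from Markov's inequality. For the size of the ball, Lemma~\ref{lem:center} and
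\eqref{eq:norms} give
\[
 \normq{f_J-\widehat f_n}\leq\Delta(f)+\normtwo{\widehat f_n-u_*}+O(r).
\]
Combining this with \eqref{eq:center-final}, \eqref{eq:root}, and
$(\kappa-\kappa_k)\Delta(f)\leq1/n$ completes the proof.
\end{proof}

\subsection{Assembly of the confidence ball}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:ball} with $\zeta=\alpha2^{-k}$ for $2\leq k\leq n$,
and with $\zeta=\alpha/2$ for $k=\infty$. Let $C_n$ be a ball of smallest radius
among these. By a union bound, it covers $f$ with probability at least
$1-\alpha$. By Markov's inequality, for each fixed $k\leq\infty$ it attains
$(\kappa_k,Kr_{n,k})$ for some $K$ depending on $k$.

If $s<d/4$, then $r_{n,k}=\rho_{n,k}$ for finite $k$. If $s\leq d/4$, then
$r_{n,\infty}\asymp(\log n/n)^{s/d}$. If $s>d/4$, then
$r_{n,\infty}\asymp\rho_{n,2}$. If $s=d/4$, then $r_{n,k}=\rho_{n,2}$ for all
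finite $k$, and $\kappa_k\downarrow1$. These four observations give all the upper
bounds.

The lower bounds in (i) and (iii) are Theorem~\ref{thm:lower} and
Lemma~\ref{lem:classical}. The latter also gives the lower bound in (ii) when
$s=d/4$. When $s<d/4$ and $a>s/d$, choose $k$ with $n^{-a}=o(\rho_{n,k})$ and
apply Theorem~\ref{thm:lower} with $\kappa=1<\kappa_{k-1}$.
\end{proof}

\section{Proof of the polynomial lemma}\label{sec:poly}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $E_k=\min_{q\in\Q_k}\max_{[c,C]}|1-q|$. If $q$ is positive on $[c,C]$ and the
ratio of its maximum to its minimum is $\lambda$, its best rescaling has error
$(\lambda-1)/(\lambda+1)$. Conversely, an error below one forces positivity.
Since also $1\notin\Q_k$, we get
\begin{equation}\label{eq:E-kappa}
 0<E_k<1,\qquad \kappa_k^2=\frac{1+E_k}{1-E_k}.
\end{equation}

Let $q^*$ be a best approximation and put $F=1-q^*$. The space $\Q_k$ has
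dimension $k-1$, and its nonzero elements have at most $k-2$ zeros in $[c,C]$.
The alternation theorem for Haar systems \cite[Chapter~3]{Cheney} therefore gives
points $x_1<\cdots<x_k$ in $[c,C]$ at which $F$ takes the values $\pm E_k$ with
alternating signs. Choose zeros $y_i\in(x_i,x_{i+1})$ of $F$ for
$1\leq i\leq k-1$. By Rolle's theorem, $F'$ has $k-2$ zeros in $(y_1,y_{k-1})$.
It also vanishes at the origin. As $F$ is nonconstant, it has degree exactly $k$,
and $F'$ has no other zeros.

In particular, the extremal points $x_1$ and $x_k$ are not critical points, and
$F$ decreases from one to zero on $[0,y_1]$. Hence
\begin{equation}\label{eq:alternation}
 x_1=c,\qquad x_k=C,\qquad F(x_i)=(-1)^{i-1}E_k .
\end{equation}

(i) Every best approximation from $\Q_k$ has degree $k$, so $E_k<E_{k-1}$ for
$k\geq3$. The formula for $\kappa_2$ is immediate. For $k=3$, the equality
$q^*(c)=q^*(C)$ shows that $q^*$ is a multiple of $x^2(z-x)$ with
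$z=(C^2+Cc+c^2)/(C+c)$. This polynomial equals $C^2c^2/(C+c)$ at the endpoints
and $4z^3/27$ at its interior critical point, which gives $\kappa_3$.

For the asymptotics, let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$.
Its extremal growth property gives $1=F(0)\leq E_k\cosh(k\tau)$. In the other
direction, put
\[
 N(x)=\frac{1}{\cosh((k-1)\tau)}\,
 \mathsf T_{k-1}\Bigl(\frac{C+c-2x}{C-c}\Bigr).
\]
Then $N(0)=1$ and $|N'(0)|\leq k/\sqrt{Cc}$. The polynomial $1-\{1-N'(0)x\}N(x)$
lies in $\Q_k$, so $E_k\leq(1+k\sqrt{C/c})/\cosh((k-1)\tau)$. The claim now
follows from \eqref{eq:E-kappa}.

(ii) Put $q=q^*/(1+E_k)$, so that $\kappa_k^{-2}\leq q\leq1$ on $[c,C]$. By
\eqref{eq:alternation}, $1-q$ vanishes at $z_i=x_{2i}$ for
$1\leq i\leq\lfloor k/2\rfloor$. Let $e_i=2$ if $z_i$ is interior, in which case
it is a double zero. Let $e_i=1$ if $z_i=C$, which occurs exactly when $2i=k$.
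For either parity of $k$ we have $\sum_ie_i=k-1$. Since $q(0)=0$, there is a real
$\gamma$ with
\[
 1-q(x)=(1+\gamma x)\prod_i(1-x/z_i)^{e_i}.
\]
The condition $q'(0)=0$ forces $\gamma=\sum_ie_i/z_i>0$. On $[c,C]$ we thus have
$1+\gamma x\geq1$, and also $1-x/C\geq(1-x/C)^2$. It follows that
$1-q\geq(1-b)^2$ there, where
\[
 b(x)=1-\prod_i(1-x/z_i).
\]
This is \eqref{eq:admissible}, and $b$ has the required degree and vanishes at
zero.

(iii) Give $x_i$ the weight $x_i^{-2}\prod_{j\neq i}(x_j-x_i)^{-1}$, and divide
by the sum of the absolute weights. The resulting measure $\omega$ annihilates
$\Q_k$, because a divided difference on $k$ nodes annihilates polynomials of
degree at most $k-2$. The weight of $x_i$ has sign $(-1)^{i-1}$, so
$\int1\,d\omega=\int F\,d\omega=E_k$ by \eqref{eq:alternation}. The parts
$\omega^\pm$ therefore have masses $(1\pm E_k)/2$.
\end{proof}

\section{Proof of the higher-order residual bounds}\label{sec:moments}

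\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Write $S_A,S_B$ for $S_A(a),S_B(a)$, and let $H=\Id-G/C$. Then
$\Ep\widehat H_i=H$, $\norm H_{\mathrm{op}}\leq w$, and
$\Ep S_A=\Ep S_B=P_J\{g(f-a)\}=\mu$. In particular, $\normtwo\mu\lesssim1$.

\emph{Single blocks.}
Let $\mathcal L$ be a linear map from $V_J$ to a Hilbert space, and fix
$v\in V_J$. Bounding variances by second moments, and using $g\leq C$ and $C>1$,
gives
\begin{align}
 \Ep\norm{\mathcal L(\widehat H_i-H)v}^2
 &\leq\ell_i^{-1}\normtwo v^2\sup_x\norm{\mathcal L\Phi_x}^2,\label{eq:one-H}\\
 \Ep\norm{\mathcal L(S_B-\mu)}^2
 &\lesssim\ell^{-1}\int_\X\norm{\mathcal L\Phi_x}^2dx .\label{eq:one-S}
\end{align}
We have $\normtwo{\Phi_x}^2\leq A_\psi D_J$ and $\ell_i\geq\ell/m$. Taking
$\mathcal L=\Id$ or $\mathcal L=\ip v\cdot$ therefore yields
\begin{equation}\label{eq:basic}
 \Ep\normtwo{\widehat H_iv}^2\leq\bar w^2\normtwo v^2,\qquad
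 \Ep\normtwo{S_B}^2\lesssim\Sigma,\qquad
 \Ep\ip v{S_B-\mu}^2\lesssim\frac{\normtwo v^2}\ell,
\end{equation}
where $\Sigma=\normtwo\mu^2+D_J/\ell$. The last bound also holds for $S_A$.

\emph{Localization.}
By \eqref{eq:kernel}, applying $H$ extends the support of a function by a
distance of at most $A_\psi2^{-J}$. So $H^i\Phi_x$ is supported on a set of
volume $O((i+1)^d/D_J)$, and its $L^2$ norm is at most $w^i(A_\psi D_J)^{1/2}$.
By the Cauchy--Schwarz inequality, $\norm{H^i\Phi_x}_1\lesssim(i+1)^{d/2}w^i$.
Using \eqref{eq:one-two} and $\ip\mu{H^i\Phi_x}=\ip{g(f-a)}{H^i\Phi_x}$, we get
\begin{equation}\label{eq:local}
 \normtwo{P_LH^i\Phi_x}^2\lesssim(i+1)^dw^{2i}D_L,\qquad
 \ip\mu{H^i\Phi_x}^2\lesssim(i+1)^dw^{2i}.
\end{equation}

\emph{Products.}
Fix $0\leq j\leq m$, and let $v_i=\widehat H_{i+1}\cdots\widehat H_jS_B$ for
$0\leq i\leq j$. By independence and \eqref{eq:basic},
$\Ep\normtwo{v_i}^2\lesssim\bar w^{2(j-i)}\Sigma$. Telescoping gives
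\begin{equation}\label{eq:telescope}
 v_0-H^j\mu=H^j(S_B-\mu)+\sum_{i=1}^jZ_i,\qquad
 Z_i=H^{i-1}(\widehat H_i-H)v_i .
\end{equation}
Conditioning on $v_i$ and applying \eqref{eq:one-H} and \eqref{eq:local} shows
that
\begin{equation}\label{eq:Z}
 D_L^{-1}\Ep\normtwo{P_LZ_i}^2+\Ep\ip\mu{Z_i}^2
 \lesssim i^d\,\bar w^{2(j-1)}\,\Sigma/\ell_i .
\end{equation}

To prove \eqref{eq:linear}, note that $\bar w\geq w>0$ and
\[
 \frac\Sigma{\ell_i}\lesssim\frac{i^2}\ell+\frac{mD_J}{\ell^2}
 \lesssim\frac{i^2\bar w^2}\ell .
\]
Thus $\Ep\normtwo{P_LZ_i}^2\lesssim i^{d+2}\bar w^{2j}D_L/\ell$. By
\eqref{eq:one-S} and \eqref{eq:local}, we also have
$\Ep\normtwo{P_LH^j(S_B-\mu)}^2\lesssim(j+1)^dw^{2j}D_L/\ell$. Minkowski's
inequality in \eqref{eq:telescope} gives
\[
 \bigl(\Ep\normtwo{P_L(v_0-H^j\mu)}^2\bigr)^{1/2}
 \lesssim(j+1)^{d+2}\bar w^{\,j}(D_L/\ell)^{1/2}.
\]
Multiplying by $|p_j|$ and summing over $j$ proves \eqref{eq:linear}.

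To prove \eqref{eq:quadratic}, write
\[
 \ip{S_A}{v_0}-\ip\mu{H^j\mu}
 =\ip{S_A-\mu}{v_0}+\ip{H^j\mu}{S_B-\mu}+\sum_{i=1}^j\ip\mu{Z_i}.
\]
By \eqref{eq:basic}, the first two terms have second moments
$O(\bar w^{2j}\Sigma/\ell)$. By \eqref{eq:Z}, $\ell_i\geq\ell/i^2$, and
$\bar w\geq w$, the $i$th summand has second moment
$O(i^{d+2}\bar w^{2j}\Sigma/\ell)$. Summing over $i$ and $j$ as before finishes
the proof.
\end{proof}

\section{Sharpness and the role of design roughness}\label{sec:lower}

\subsection{Two indistinguishable priors}

For a prior $\Pi_i$ on $\Theta$, let $\overline P_i$ be the marginal law of the
sample.

\begin{proposition}\label{prop:priors}
Let $s<d/4$, $k\geq2$, and $1\leq\kappa<\kappa_{k-1}$. There are constants
$\sigma_0\geq0$, $\sigma_1>\kappa\sigma_0$, and $\eta_0>0$ with the following
property. For every sequence $0<\delta_n\leq\eta_0\rho_{n,k}$, there are priors
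$\Pi_0,\Pi_1$ on $\Theta$, defined for large $n$, such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\normtwo{f-f_0}/\delta_n\to\sigma_i$ in probability under $\Pi_i$;
\item $\TV(\overline P_0,\overline P_1)\lesssim(\delta_n/\rho_{n,k})^2$;
\item under $\Pi_1$, for all estimators $\widehat f_n$ and all $\eps>0$, we have
$\normtwo{f-\widehat f_n}\geq(\sigma_1-\eps)\delta_n$ with probability tending to
one.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Amplitudes.}
We first construct symmetric laws $\pi_0,\pi_1$ whose moments up to order $2k$
agree, except for the second. For a large number $u$, let $t_1=1$ and $t_i=iu$
for $2\leq i\leq k$, and put $\lambda_i=\prod_{j\neq i}t_j/(t_j-t_i)$. Lagrange
interpolation at the origin gives
\[
 \sum_i\lambda_it_i^j=\1\{j=0\},\qquad 0\leq j\leq k-1 .
\]
As $u\to\infty$, we have $\lambda_1\to1$ and $\lambda_i\to0$ for $i\geq2$. Let
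$\pi_1$ put mass $(\lambda_i)_+/(4t_i)$ at each of $\pm\sqrt{t_i}$, and let
$\pi_0$ put mass $(-\lambda_i)_+/(4t_i)$ there. Each law puts its remaining mass,
which is positive for large $u$, at zero. For $1\leq j\leq k$, their moments of
order $2j$ differ by $\frac12\sum_i\lambda_it_i^{j-1}=\frac12\1\{j=1\}$. As
$u\to\infty$, the variance of $\pi_0$ tends to zero and that of $\pi_1$ to $1/2$.

\emph{Coupling with the design.}
Let $\omega$ be the measure of Lemma~\ref{lem:poly}(iii) for the index $k-1$. If
$k=2$, let $\omega$ be the unit mass at $1$. Define two laws for a pair $(Z,W)$,
with expectations $\Ep_0$ and $\Ep_1$. Under both, $Z\sim|\omega|$. Under law
$i$, given $Z$, draw $W$ from $\pi_i$ if $\omega(\{Z\})>0$ and from $\pi_{1-i}$
otherwise. Then
\[
 \Ep_1W^tZ^j-\Ep_0W^tZ^j=\int v^t\,d(\pi_1-\pi_0)(v)\int z^j\,d\omega(z).
\]
The first factor vanishes if $t\leq2k$ and $t\neq2$. The second vanishes if
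$2\leq j\leq k-1$. Consequently,
\begin{equation}\label{eq:match}
 \Ep_1W^tZ^j=\Ep_0W^tZ^j
 \quad\text{if }t\in\{0,1\},\text{ or if }t\leq j\leq k-1 .
\end{equation}
Let $\sigma_i^2=\Ep_iW^2$. As $u\to\infty$, we have
$\sigma_1^2\to\omega^+([c,C])/2$ and $\sigma_0^2\to\omega^-([c,C])/2$. Since
$\kappa<\kappa_{k-1}$, we can fix $u$ so that $\sigma_1>\kappa\sigma_0$. Then
$|W|\leq W_*$ for a constant $W_*$.

\emph{The priors.}
Let $m_n=\lceil\rho_{n,k}^{-1/s}\rceil$, and divide $\X$ into $D=m_n^d$ congruent
cubes $Q$. Because $s<d/4$, we have $n/D\to0$. Choose $\vartheta\in(0,1)$ so that
$(1-\vartheta z)/(1-\vartheta)\in[c,C]$ for all $z\in[c,C]$; this is possible
since $c<1<C$. Let $Q^\circ$ be the concentric subcube of $Q$ with volume
$\vartheta/D$. Let $\chi_Q$ be translates and dilates of one fixed smooth
function, compactly supported in the interior of $Q^\circ$ and satisfying
$\int\chi_Q^2=1/D$.

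Under $\Pi_i$, draw independent pairs $(Z_Q,W_Q)$ from law $i$, and set
\[
 f=p_0+\delta_n\sum_QW_Q\chi_Q,\qquad
 g=\sum_Q\Bigl(Z_Q\1_{Q^\circ}
 +\frac{1-\vartheta Z_Q}{1-\vartheta}\1_{Q\setminus Q^\circ}\Bigr).
\]
Then $g\in\G(c,C)$, and every cube has probability exactly $1/D$. For a fixed
integer $j>s$, the function $f-f_0$ has $L^2$ norm $O(\delta_n)$ and Sobolev
$H^j$ norm $O(\delta_nm_n^j)$. By interpolation,
$\norm{f-f_0}_{\mathbb B^s_{2,\infty}}\lesssim\delta_nm_n^s\lesssim\eta_0$. Also
$\norm{f-f_0}_\infty\to0$. So $f\in\F_s(M)$ for small $\eta_0$ and large $n$.
Finally, $\normtwo{f-f_0}^2=\delta_n^2D^{-1}\sum_QW_Q^2$, and (i) follows from
the law of large numbers.

\emph{Proof of \textup{(ii)}.}
The assignment of observations to cubes is uniform and independent of the pairs
$(Z_Q,W_Q)$. Given this assignment, the data in different cubes are independent
under each $\overline P_i$. Relative to
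$\operatorname{Unif}(Q)\otimes\operatorname{Bernoulli}(p_0)$, an observation in
$Q$ has density
\[
 g(x)+\delta_nW_QZ_Q\,\chi_Q(x)\frac{y-p_0}{p_0(1-p_0)} .
\]
Here $g(x)$ is affine in $Z_Q$, and the whole expression is at least $c/2$ for
large $n$. A product of $N$ such densities is a linear combination of the
monomials $(\delta_nW_Q)^tZ_Q^j$ with $0\leq t\leq j\leq N$. The absolute values
of its coefficients sum to at most $A_2^N$ for a constant $A_2$.

By \eqref{eq:match}, the averages of this product under the two laws coincide if
$N<k$. For every $N$, the terms with $t\leq1$ cancel, so the averages differ by
at most $A_3^N\delta_n^2$. Both averages are at least $(c/2)^N$. Their squared
Hellinger distance is therefore at most $A_4^N\delta_n^4\1\{N\geq k\}$.

Squared Hellinger distance is subadditive over products, and a given cube
contains exactly $N$ observations with probability at most $(n/D)^N/N!$.
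Averaging over the assignment gives
\[
 \TV(\overline P_0,\overline P_1)^2
 \lesssim D\delta_n^4\sum_{N\geq k}\frac{(A_4n/D)^N}{N!}
 \lesssim\frac{\delta_n^4n^k}{D^{k-1}}
 \leq\Bigl(\frac{\delta_n}{\rho_{n,k}}\Bigr)^4 .
\]
The last step uses $D\geq\rho_{n,k}^{-d/s}$ and $\rho_{n,k}^{4+(k-1)d/s}=n^{-k}$.

\emph{Proof of \textup{(iii)}.}
Condition on the sample and on any auxiliary randomness. At least $D-n$ cubes are
empty. Their variables do not enter the likelihood, so they remain independent
with their prior law. Let $\widehat W_Q$ be
$D\ip{\widehat f_n-f_0}{\chi_Q}/\delta_n$, truncated to $[-W_*,W_*]$. Bessel's
inequality gives
\[
 \normtwo{f-\widehat f_n}^2
 \geq\frac{\delta_n^2}D\sum_{Q\text{ empty}}(W_Q-\widehat W_Q)^2 .
\]
The summands are conditionally independent and bounded. Their conditional means
are at least $\sigma_1^2$, because $W_Q$ is centered. Chebyshev's inequality and
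$n/D\to0$ prove (iii).
\end{proof}

\subsection{Consequences for confidence balls and tests}

\begin{theorem}\label{thm:lower}
Let $s<d/4$, $k\geq2$, $1\leq\kappa<\kappa_{k-1}$, and $\alpha+\alpha'<1$. There
is $\eta>0$ such that every honest sequence of balls satisfies
\[
 \liminf_{n\to\infty}\sup_{(f,g)\in\Theta}
 \Pp_{f,g}\{\widehat R_n>\kappa\normtwo{f-f_0}+\eta\rho_{n,k}\}>\alpha' .
\]
In particular, no honest sequence attains $(\kappa,\eta\rho_{n,k})$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:priors} with $\delta_n=\eta_1\rho_{n,k}$, where
$\eta_1\leq\eta_0$ is small enough that
$\TV(\overline P_0,\overline P_1)\leq(1-\alpha-\alpha')/2$. Let
$\eps=(\sigma_1-\kappa\sigma_0)/4$. By honesty and part (iii), the event
$\{\widehat R_n\geq(\sigma_1-\eps)\delta_n\}$ has $\overline P_1$-probability at
least $1-\alpha-o(1)$. Its $\overline P_0$-probability is then at least
$(1-\alpha+\alpha')/2-o(1)$, and $(1-\alpha+\alpha')/2>\alpha'$.

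Under $\Pi_0$, part (i) gives
$\kappa\normtwo{f-f_0}\leq(\kappa\sigma_0+\eps)\delta_n$ with probability tending
to one. When both events occur,
$\widehat R_n\geq\kappa\normtwo{f-f_0}+2\eps\delta_n$. Take $\eta=\eps\eta_1$.
The final assertion follows from $\Delta(f)\leq\normtwo{f-f_0}$.
\end{proof}

\begin{lemma}\label{lem:classical}
Let $2\alpha+\alpha'<1$. For any $s$ with $0<2s<S$ and any $\kappa$, no honest
sequence attains $(\kappa,r_n)$ with $r_n=o(\rho_{n,2})$.
\end{lemma}

\begin{proof}
By \cite[Theorem~5.1]{AL}, there is $f_*\in\F_{2s}(M)$ with the following
property. Under the uniform design, if $0<\delta_n=o(\rho_{n,2})$, the minimax
sum of errors for testing $f_*$ against
$\{f\in\F_s(M):\normtwo{f-f_*}\geq\delta_n\}$ tends to one. Suppose that an
honest sequence attains $(\kappa,r_n)$, where we may assume $r_n>0$. Take
$\delta_n=3r_n$, and reject when $\normtwo{\widehat f_n-f_*}+\widehat R_n>2r_n$.
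Since $\Delta(f_*)=0$, the type I error is at most $\alpha+\alpha'+o(1)$. The
type II error is at most $\alpha+o(1)$. This contradicts $2\alpha+\alpha'<1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:center}]
Use $J$, $q$, and $T$ from the proof of Proposition~\ref{prop:ball}, and let
$a=P_Jh$, so that $\norm a_\infty\leq A_\psi$. Put
\[
 R^2=\kappa_k^2\normq{f_J-a}^2+\normtwo{h-a}^2,\qquad
 \widetilde R^2=\kappa_k^2T(a)_++\normtwo{h-a}^2 .
\]
Orthogonality and \eqref{eq:norms} give
$\normtwo{f_J-h}\leq R\leq\kappa_k\normtwo{f_J-h}$, and \eqref{eq:root} gives
$\Ep|\widetilde R-R|\lesssim\rho_{n,k}$. By \eqref{eq:bias} and Markov's
inequality, $\widehat R_n(h)=\widetilde R+A_5\rho_{n,k}$ has the required
property for a large constant $A_5$.

If $\delta_n/\rho_{n,k}\to\infty$, reject when
$\widehat R_n(f_0)\geq\kappa\delta_n$. As $\kappa>\kappa_k$, both errors are
eventually at most $\zeta$, which is arbitrary. If $\delta_n/\rho_{n,k}\to0$,
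choose $\sigma\in(\sigma_0,\sigma_1/\kappa)$ and apply
Proposition~\ref{prop:priors} with $\delta_n/\sigma$ in place of $\delta_n$. The
two priors then concentrate on the two hypotheses, while
$\TV(\overline P_0,\overline P_1)\to0$.
\end{proof}

\subsection{Any modulus of continuity removes the thresholds}

\begin{proposition}
Replace $\G(c,C)$ by a subfamily with a common modulus of continuity. Then, for
every $s$ with $0<2s<S$ and every $\kappa>1$, some honest sequence of balls
attains $(\kappa,K\rho_{n,2})$ for a constant $K$.
\end{proposition}

\begin{proof}
From half of the sample, form a histogram $\widehat g$ with about $\sqrt n$
cells, truncated to $[c,C]$. Hoeffding's inequality and equicontinuity give
$\norm{\widehat g-g}_\infty\to0$ in probability when the number of cells is
$o((n/\log n)^{1/2})$ and tends to infinity; for about $\sqrt n$ cells,
Bernstein's inequality gives the same conclusion. The convergence is uniform over
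the subfamily. Keep each remaining observation with probability
$c/\widehat g(X_i)$. Conditionally on $\widehat g$, the retained observations
follow \eqref{eq:model} with a design density proportional to $g/\widehat g$.

Choose $\eps>0$ with $(1+\eps)/(1-\eps)\leq\kappa$. With probability tending to
one, the new density lies in $\G(1-\eps,1+\eps)$ and at least
$\lfloor cn/(4C)\rfloor$ observations are retained. Apply
Proposition~\ref{prop:ball} to that many of them, with $k=2$, $\zeta=\alpha$, and
the bounds $1\pm\eps$ in place of $c$ and $C$. Markov's inequality gives the
claim.
\end{proof}

\appendix

\section{Wavelet background}\label{app}

We use the following standard properties of the tensor-product
Cohen--Daubechies--Vial basis; see \cite[Appendix~A]{AL}. There is a constant
$A_\psi\geq1$ such that, for all $J\geq J_0$,
\begin{equation}\label{eq:kernel}
 K_J(x,x)\leq A_\psi D_J,\qquad
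 K_J(x,z)=0\ \text{ if }|x-z|>A_\psi2^{-J},\qquad
 \norm{P_Jh}_\infty\leq A_\psi\norm h_\infty .
\end{equation}
Since $\normtwo{K_J(\cdot,z)}^2=K_J(z,z)$, Minkowski's inequality gives
\begin{equation}\label{eq:one-two}
 \normtwo{P_Jh}\leq(A_\psi D_J)^{1/2}\norm h_1 .
\end{equation}
For $t\in\{s,2s\}$,
\begin{equation}\label{eq:tail}
 \normtwo{h-P_Jh}\lesssim2^{-Jt}\norm h_{\mathbb B^t_{2,\infty}} .
\end{equation}
The norm $\norm\cdot_{\mathbb B^t_{2,\infty}}$ is nondecreasing in $t$, and it is
equivalent to the usual $B^t_{2,\infty}$ norm for $0<t<S$. Constant functions
belong to $V_{J_0}$.

{\small
\begin{thebibliography}{99}

\bibitem{ACK}
P. Amortila, T. Cao, and A. Krishnamurthy, \emph{Mitigating covariate shift in
misspecified regression with applications to reinforcement learning},
arXiv:2401.12216, 2024.

\bibitem{AL}
P. M. Aronow and P. Lopatto, \emph{Adaptive confidence sets for binary
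regression without design smoothness}, arXiv:2608.01309, 2026.

\bibitem{ALvar}
P. M. Aronow and P. Lopatto, \emph{Nearly-minimax variance estimation under
rough random design}, arXiv:2607.13170, 2026.

\bibitem{Baraud}
Y. Baraud, \emph{Confidence balls in Gaussian regression}, Ann. Statist.
\textbf{32} (2004), 528--551.

\bibitem{BN}
E. Belitser and N. Nurushev, \emph{General framework for projection structures},
arXiv:1904.01003, 2019.

\bibitem{BullNickl}
A. D. Bull and R. Nickl, \emph{Adaptive confidence sets in $L^2$}, Probab.
Theory Related Fields \textbf{156} (2013), 889--919.

\bibitem{CaiLow}
T. T. Cai and M. G. Low, \emph{Testing composite hypotheses, Hermite polynomials
and optimal estimation of a nonsmooth functional}, Ann. Statist. \textbf{39}
(2011), 1012--1041.

\bibitem{CJKL}
C. L. Canonne, A. Jain, G. Kamath, and J. Li, \emph{The price of tolerance in
distribution testing}, arXiv:2106.13414, 2021.

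\bibitem{Cheney}
E. W. Cheney, \emph{Introduction to approximation theory}, McGraw-Hill, New
York, 1966.

\bibitem{KMWB}
L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan, \emph{Testing imprecise
hypotheses}, arXiv:2510.20717, 2025.

\bibitem{KV}
W. Kong and G. Valiant, \emph{Estimating learnability in the sublinear data
regime}, Advances in Neural Information Processing Systems \textbf{31}, 2018.

\bibitem{LNS}
O. Lepski, A. Nemirovski, and V. Spokoiny, \emph{On estimation of the $L_r$ norm
of a regression function}, Probab. Theory Related Fields \textbf{113} (1999),
221--253.

\bibitem{Li}
K.-C. Li, \emph{Honest confidence regions for nonparametric regression}, Ann.
Statist. \textbf{17} (1989), 1001--1008.

\bibitem{MS}
R. Mukherjee and S. Sen, \emph{Optimal adaptive inference in random design
binary regression}, Bernoulli \textbf{24} (2018), 699--739.

\bibitem{HOIF}
J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, \emph{Higher order
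influence functions and minimax estimation of nonlinear functionals}, Probability
and Statistics: Essays in Honor of David A. Freedman, IMS Collections, vol.~2,
2008, pp.~335--421.

\bibitem{RvdV}
J. Robins and A. van der Vaart, \emph{Adaptive nonparametric confidence sets},
Ann. Statist. \textbf{34} (2006), 229--253.

\bibitem{WuYang}
Y. Wu and P. Yang, \emph{Chebyshev polynomials, moment matching, and optimal
estimation of the unseen}, Ann. Statist. \textbf{47} (2019), 857--883.

\end{thebibliography}
}

\end{document}
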